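# Which Shape-Preserving Interpolation Schemes Make Value Function Iteration Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which concavity-preserving interpolation schemes make value function iteration converge on a fixed mesh, to a limit independent of the initial guess, for every smooth concave problem with one state variable. The schemes may be nonlinear, but must commute with the addition of constants. A scheme which uses the slopes supplied by the envelope theorem fails at every discount factor. With three or more nodes, only linear interpolation succeeds at all discount factors. At a given discount factor $\beta$, on fine uniform meshes, the least error of a convergent scheme on a parabola is asymptotically $\max\{0,\,9-8/\beta\}$ times that of linear interpolation. Third-order accuracy is attainable if $\beta<8/9$ and unattainable if $\beta>8/9$.

Value function iteration with a continuous state alternates between maximizing at finitely many nodes and interpolating the results. Judd and Solnick (1994) proposed to interpolate with the shape-preserving spline of Schumaker (1983), using the slopes which the maximization yields at no extra cost. They proved that the iterates eventually stay near the true value function if the mesh is fine. They did not prove that the iterates converge on a given mesh, although this happened in all of their experiments. Cai and Judd (2012, 2013) developed the approach further.

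The standard guarantees on a fixed mesh require an approximation which is nonexpansive in the maximum norm; see Gordon (1995), Stachurski (2008) and Lizotte (2011). For nearly monotone higher-order schemes, Bokanowski et al. (2015) obtain convergence of the iterates up to a small error, and Basti and Camilli (2026) treat convergence as the mesh is refined. In the other direction, Gordon observed that an approximation which exaggerates differences in its data can be defeated by a suitable Markov process, and Tsitsiklis and Van Roy (1996) give a divergent example. Those constructions are not confined to concave problems, which are the problems for which shape preservation was proposed.

This leaves a natural question. Among all the ways of passing a concave curve through concave data, which ones make the iteration converge on every concave problem, and how accurate can they be? We study this question for one state variable and for schemes which commute with the addition of constants.

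First, slopes cannot be used at all. Any dependence on them produces a cycle in some concave problem, however small the discount factor. If the scheme matches the slopes cell by cell, as Schumaker's does, the cycle occurs in a one-sector growth model.

Second, a scheme which uses only levels can improve on linear interpolation, but by a limited amount, which we compute exactly for fine uniform meshes. At Judd and Solnick's discount factors, $.95$ and $.99$, a convergent scheme must retain more than 57 and 91 percent, respectively, of the error of linear interpolation on a parabola. Any more accurate scheme has two fixed points in some concave problem. For $\beta<8/9$, however, we construct a convergent $C^1$ shape-preserving scheme of third order. The obstruction resembles the order barrier of Godunov (1959), but it assumes neither linearity nor monotonicity of the scheme.

We begin with definitions and a method for building problems with prescribed iterates. We then treat schemes which use slopes and schemes which do not, and construct schemes which approach our bound. The last results concern the growth model.

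## 1. Concave Programs and Interpolation Schemes

**1.1. Concave Programs.** Fix nodes $x_0<\dots<x_n$. Let $X=[x_0,x_n]$ and $h_i=x_{i+1}-x_i$, and call $[x_i,x_{i+1}]$ cell $i$. A *concave program* is a $C^\infty$ payoff $F(x,y)$ on $X\times X$ with negative definite Hessian and $F_x>0$. For $\beta\in(0,1)$, its Bellman operator is

$$(TV)(x)=\max_{y\in X}\ F(x,y)+\beta V(y).$$

If $V$ is continuous and concave, the maximizer $y(x)$ is unique and depends continuously on $x$ and on $V$ in the maximum norm $\|\cdot\|$. The function $TV$ is strictly concave, and $(TV)'(x)=F_x(x,y(x))>0$.

The *data* of a function are its levels $v_i$ and slopes $s_i$ at the nodes. Put $\delta_i=(v_{i+1}-v_i)/h_i$ for $i<n$, and $\delta_n=0$. The data of $TV$ are always *admissible*, meaning that

$$s_0>\delta_0>s_1>\delta_1>\dots>\delta_{n-1}>s_n>0 .$$

We call $v$ admissible if $(v,s)$ is admissible for some $s$. The gap at $x_j$ between the tangent at $x_i$ and the data is

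$$\Delta_{ij}\equiv v_i+s_i(x_j-x_i)-v_j=\sum_k h_k\,|\delta_k-s_i|,$$

where the sum is over the cells between $x_i$ and $x_j$. Hence $\Delta_{ij}>0$ for $i\ne j$, and

$$\Delta_{ij}\ge\Delta_{m-1,m},\qquad \Delta_{ji}\ge\Delta_{m,m-1}\qquad\text{if } i<m\le j. \tag{1}$$

**1.2. Interpolation Schemes.** We impose no linearity, locality or continuity in the data.

**Definition 1.** *A scheme assigns to all admissible data a continuous concave function $I(v,s)$ on $X$, equal to $v_i$ at $x_i$, in such a way that $I(v+c,s)=I(v,s)+c$ for constants $c$. It uses slopes if $I(v,s)\ne I(v,s')$ for some admissible $(v,s)$ and $(v,s')$.*

If $I$ does not use slopes we write $Iv$. We write $I\varphi$ for the interpolant of the data of a function $\varphi$. One step of value function iteration replaces $(v,s)$ by the data of $T\,I(v,s)$.

**Definition 2.** *A scheme is $\beta$-convergent if, for every concave program with discount factor $\beta$, the iteration converges from all admissible initial data to one and the same limit.*

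Linear interpolation is $\beta$-convergent for every $\beta$. The levels converge because the iteration is then a contraction (Judd and Solnick, Theorem 4), and the slopes converge because the maximizers do.

**1.3. Programs with Prescribed Iterates.** The first lemma is a standard extension argument, of the kind used by Afriat (1967) for utility functions and by Taylor et al. (2017) for optimization algorithms.

**Lemma 3.** *Let $K\subset\mathbb R^d$ be compact. Suppose finitely many points $z_k\in K$, numbers $\phi_k$ and vectors $g_k$ with positive first coordinate satisfy*

$$\phi_l<\phi_k+g_k\cdot(z_l-z_k)\qquad(k\ne l).$$

*Then some $C^\infty$ function with negative definite Hessian has value $\phi_k$ and gradient $g_k$ at each $z_k$, and has positive first partial derivative on $K$.*

**Proof.** Let $q_k(z)=\phi_k+g_k\cdot(z-z_k)-\mu|z-z_k|^2$ and $q=\min_k q_k$. For small $\mu>0$, $q=q_k$ near $z_k$, and each $q_k$ has positive first partial derivative within distance one of $K$. Also $q+\mu|z|^2$ is concave. Convolve $q$ with an even smooth probability density of small support. The result has Hessian at most $-2\mu$ times the identity, and has positive first partial derivative on $K$. Near $z_k$ it differs from $q_k$ by a constant independent of $k$, which we subtract. ■

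The next lemma prescribes the action of $T$ on two functions at once. For a single fixed point, (2) is a finite, strict version of the inequality with which Mitra and Sorger (1999) rationalize a policy function.

**Lemma 4.** *For $a=1,2$, let $V^a$ be continuous and concave on $X$, and let $(v^a,s^a)$ be admissible data with gaps $\Delta^a_{ij}$. For each node $i$, let $p^a_i$ be a supergradient of $V^a$ at a point $y^a_i$. Suppose that, whenever $(a,i)\ne(b,j)$,*

$$\beta\left[V^a(y^a_i)+p^a_i\,(y^b_j-y^a_i)-V^b(y^b_j)\right]<\Delta^a_{ij}+v^a_j-v^b_j. \tag{2}$$

*Then there is a concave program in which $TV^a$ has data $(v^a,s^a)$ for $a=1,2$.*

**Proof.** At $(x_i,y^a_i)$, prescribe for $F$ the value $v^a_i-\beta V^a(y^a_i)$ and the gradient $(s^a_i,-\beta p^a_i)$. The inequalities of Lemma 3 are exactly (2). For the resulting $F$, zero is a supergradient of $F(x_i,\cdot)+\beta V^a$ at $y^a_i$. Hence $y^a_i$ is the maximizer, and it gives the required level and slope. ■

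## 2. Schemes Which Use Slopes

Discounting damps errors in levels, but it need not damp errors in slopes. The next theorem shows that no design of the scheme can make up for this.

**Theorem 5.** *Suppose $I$ uses slopes, and let $\beta\in(0,1)$. There is a concave program in which the iteration has a cycle of period two, and another in which it has two fixed points. In particular, $I$ is not $\beta$-convergent.*

**Proof.** Let $V=I(v,s)$ and $W=I(v,s')$ differ. The function $G=V-W$ is continuous, nonconstant, and locally Lipschitz in the interior of $X$. So there is an interior point $y$ where $V$ and $W$ are differentiable and $G'(y)\ne0$. Let $e$ be the sign of $G'(y)$.

Put $V^1=V$ and $V^2=W+c=I(v+c,s')$. For the cycle take

$$c=\frac{\beta G(y)}{1+\beta},\qquad (v^1,s^1)=(v+c,s'),\qquad (v^2,s^2)=(v,s).$$

For the fixed points take $c=-\beta G(y)/(1-\beta)$ and exchange the two targets. In both cases

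$$v^a_j-v^b_j=\beta\,(V^a-V^b)(y)\qquad\text{for all } a,b,j.$$

Set $y^1_i=y+\eta e$ and $y^2_i=y-\eta e$ for all $i$, with any supergradients. As $\eta\downarrow0$, these supergradients tend to the derivatives at $y$. The left side of (2) is therefore zero if $a=b$, and is

$$v^a_j-v^b_j-\beta\eta\,|G'(y)|+o(\eta)$$

if $a\ne b$. Thus (2) holds for small $\eta$, and Lemma 4 applies. ■

## 3. Schemes Which Use Only Levels

From now on we write

$$\epsilon=(1-\beta)/\beta,\qquad\text{so that}\qquad\beta(1+\epsilon)=1 .$$

**3.1. The Height Above the Chord.** A concave function through three collinear points is linear between them. Whatever curvature a scheme puts into a cell must therefore disappear when a neighboring secant is brought into line with that cell. This forced response can outweigh discounting. Derivatives in the next lemma and its proof are right derivatives.

**Lemma 6.** *Suppose $I$ does not use slopes. Let $v$ be admissible, $V=Iv$, and $1\le m\le n-1$. Let $\ell$ be the line through $(x_m,v_m)$ and $(x_{m+1},v_{m+1})$, and put*

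$$H=V-\ell,\qquad D=-H(x_{m-1})=h_{m-1}(\delta_{m-1}-\delta_m).$$

*Suppose that $H>\epsilon D$ somewhere in cell $m$, and let $\bar y$ be the first point of that cell where $H=\epsilon D$. If $m\ge2$, suppose also that*

$$\beta\left[V(x_{m-1})+V'(x_{m-1})(\bar y-x_{m-1})-V(\bar y)\right]<h_{m-1}(\delta_{m-2}-\delta_{m-1}). \tag{3}$$

*Then the iteration has two fixed points in some concave program.*

**Proof.** One fixed point will have levels $v$. The other will be nearly collinear at $x_{m-1},x_m,x_{m+1}$.

By concavity, $H'(\bar y)>0$. Since $H'$ is right-continuous, we can fix $y$ slightly greater than $\bar y$ so that

$$H(y)>\epsilon D,\qquad Q\equiv\beta\left[H(y)-H'(y)(y-x_{m-1})+D\right]<D, \tag{4}$$

and so that, if $m\ge2$, (3) holds with $y$ in place of $\bar y$. Let $Q^*$ denote the left side of (3) at $y$.

Choose admissible slopes $s$ for $v$ as follows. Take $s_m$ so close to $\delta_m$ that $\Delta_{m,m-1}=h_{m-1}(\delta_{m-1}-s_m)>Q$. If $m\ge2$, take $s_{m-1}$ so close to $\delta_{m-2}$ that $\Delta_{m-1,m}=h_{m-1}(s_{m-1}-\delta_{m-1})>Q^*$.

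Next take $x_{m-1}<z'<z<x_m$, with $z$ close to $x_{m-1}$, and define $\lambda$ by

$$\epsilon\lambda=H(z)+D-\tfrac12H'(z)(z-z').$$

Concavity gives $0<H'(z)(z-z')\le H(z)+D$. So $\lambda>0$, $\lambda\to0$ as $z\downarrow x_{m-1}$, and

$$\beta\left[H(z)+H'(z)(z'-z)+D+\lambda\right]<\lambda<\beta\left[H(z)+D+\lambda\right]. \tag{5}$$

Finally, for $0<\tau<D$, let $w_j=v_j-\alpha_j$, where $\alpha_j=\lambda$ for $j<m$ and $\alpha_j=\lambda+D-\tau$ for $j\ge m$. The only secant which changes is $\delta_{m-1}$, which falls to $\delta_m+\tau/h_{m-1}$. Thus $w$ is admissible. Give it any admissible slopes, and let $W=Iw$.

As $\tau\to0$, the levels $w_{m-1},w_m,w_{m+1}$ approach the line $\ell-\lambda-D$. On each of cells $m-1$ and $m$, $W$ lies between its chord and the extension of the other chord. Hence

$$W(z')\to\ell(z')-\lambda-D,\qquad W'(z')\to\ell' .$$

We apply Lemma 4 to $V^1=V$ and $V^2=W$, each with its own data as target. Let $y^2_i=z'$ for all $i$. Let $y^1_i=y_i$, where $y_i=z$ for $i<m$ and $y_i=y$ for $i\ge m$. We verify (2), taking first $z$ close to $x_{m-1}$ and then $\tau$ small.

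*Case $a=b=2$.* The left side is zero and the right side is positive.

*Case $a=b=1$.* If $y_i=y_j$, the left side is zero. If $j<m\le i$, it tends to $Q$ as $z\downarrow x_{m-1}$, and (1) gives the inequality. If $i<m\le j$ and $m\ge2$, it tends to $Q^*$, and (1) applies again. If $i<m\le j$ and $m=1$, we take $s_0$ large after fixing $z$. This only increases right sides in (2).

*Case $a=2$, $b=1$.* As $\tau\to0$, the left side tends to $-\beta[H(y_j)+D+\lambda]$. The right side is at least $-\alpha_j$. For $j<m$, the second inequality of (5) suffices. For $j\ge m$, it suffices that $H(y)>\epsilon(D+\lambda)$, which follows from (4) for small $\lambda$.

*Case $a=1$, $b=2$.* As $\tau\to0$, the left side tends to

$$\beta\left[H(y_i)+H'(y_i)(z'-y_i)+D+\lambda\right],$$

and the right side is $\Delta_{ij}+\alpha_j$. For $i<m$, the displayed quantity is less than $\lambda\le\alpha_j$ by (5). For $i\ge m$, it tends to $Q$ as $z\downarrow x_{m-1}$. The right side is then at least $\min\{\Delta_{m,m-1},\,D-\tau\}$, which exceeds $Q$ for small $\tau$. ■

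The same proof works with left and right exchanged, for $0\le m\le n-2$. In this mirror image, $x_{m+2}$ replaces $x_{m-1}$, derivatives are taken from the left, $D=h_{m+1}(\delta_m-\delta_{m+1})$, and $\bar y$ is the last point of the cell where $H=\epsilon D$. Condition (3) has right side $h_{m+1}(\delta_{m+1}-\delta_{m+2})$. It is now required for every $m$, because $s_n$ must exceed $\delta_n=0$.

**3.2. A Characterization of Linear Interpolation.** We can now prove a converse to Judd and Solnick's Theorem 4.

**Theorem 7.** *On any mesh with at least three nodes, a scheme which is $\beta$-convergent for values of $\beta$ arbitrarily close to one is linear interpolation.*

**Proof.** By Theorem 5, the scheme does not use slopes. Fix an admissible $v$ and let $V=Iv$. Lemma 6 with $m=1$ gives $0\le H\le\epsilon D$ on cell 1 for arbitrarily small $\epsilon$, so $V$ is linear there.

Suppose that $m\ge2$ and that $V$ is linear on cell $m-1$ but not on cell $m$. As $\beta\to1$, the point $\bar y$ exists and tends to $x_m$, so the left side of (3) tends to zero. Lemma 6 then contradicts convergence. By induction, $V$ is linear on cells $1,\dots,n-1$. The mirror image of this step covers cell 0. ■

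**3.3. Lower Error Bounds.** Let the mesh be uniform with width $h$. By a *parabola* we mean a quadratic $\varphi$ with $\varphi''=-\kappa<0$ and $\varphi'>0$ on $X$. At the fraction $t$ of any cell, $\varphi$ exceeds its chord by $\kappa h^2t(1-t)/2$. The error of linear interpolation is thus $\kappa h^2/8$.

**Theorem 8.** *Let $\beta>8/9$, and let $I$ be $\beta$-convergent on a uniform mesh with $n\ge2$. For every parabola $\varphi$,*

$$\|\varphi-I\varphi\|\ \ge\ \Big(9-\frac8\beta\Big)\frac{\kappa h^2}{8}. \tag{6}$$

*On every interval $[x_{i-2},x_{i+2}]$ with $2\le i\le n-2$, the maximum error is at least $8/(9\beta)$ times this bound.*

**Proof.** By Theorem 5, $I$ does not use slopes. Let $V=I\varphi$, so that $D=\kappa h^2$ in Lemma 6. On cell 1 we must have $H\le\epsilon\kappa h^2$. The error at its midpoint is then at least $(1-8\epsilon)\kappa h^2/8$, and $1-8\epsilon=9-8/\beta$.

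For the second claim, the nonnegative numbers $V'_+(x_i)-\delta_i$ and $\delta_{i-1}-V'_-(x_i)$ have sum at most $\kappa h$. Suppose that the first is at most $\kappa h/2$; otherwise use the mirror image. Take $m=i+1$ and $t_0=(1+4\epsilon)/3<1/2$.

If $H(x_m+t_0h)>\epsilon\kappa h^2$, then $\bar y=x_m+th$ with $t<t_0$. The left side of (3) is then at most

$$\beta\kappa h^2\left[\tfrac12(1+t)+t-\epsilon\right]<\beta\kappa h^2(1+\epsilon)=\kappa h^2 .$$

So (3) holds, which contradicts convergence. The error at $x_m+t_0h$ is therefore at least

$$\kappa h^2\left[\tfrac12t_0(1-t_0)-\epsilon\right]=\tfrac19(1-8\epsilon)(1+\epsilon)\,\kappa h^2 .\qquad ■$$

The second claim shows that the loss of accuracy occurs throughout the interval, and not only near its ends.

## 4. A Smooth Convergent Scheme

We next show that the constant in (6) is the best possible.

**4.1. A Convergence Criterion.** We use the span seminorm $\operatorname{sp}(e)=\max e-\min e$, familiar from Markov decision theory (Puterman, 1994).

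**Lemma 9.** *Suppose $I$ does not use slopes, and $\operatorname{sp}(Iv-Iw)\le\Lambda\operatorname{sp}(v-w)$ for all admissible $v,w$, where $1\le\Lambda<1/\beta$. Then $I$ is $\beta$-convergent.*

**Proof.** Let $\Phi v$ be the levels of $TIv$, and let $\gamma=\beta\Lambda<1$. Interpolation gives $\|Iv-Iw\|\le\|v-w\|+\Lambda\operatorname{sp}(v-w)$. Since $\beta\min(V-W)\le TV-TW\le\beta\max(V-W)$,

$$\operatorname{sp}(\Phi v-\Phi w)\le\gamma\operatorname{sp}(v-w),\qquad \|\Phi v-\Phi w\|\le\beta\|v-w\|+\gamma\operatorname{sp}(v-w).$$

By induction,

$$\|\Phi^kv-\Phi^kw\|\le\gamma^k\big(\|v-w\|+k\operatorname{sp}(v-w)\big).$$

Taking $w=\Phi v$ shows that the levels converge, and taking arbitrary $w$ shows that the limit does not depend on the start. The interpolants converge uniformly to a common limit as well. Hence so do the maximizers and the slopes. ■

For levels, this proof uses only monotonicity, discounting and admissibility of the iterates. It therefore also covers stochastic and constrained problems with those properties.

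**4.2. The Construction.** Let the mesh be uniform. Fix $\theta\in[0,1)$ and an integer $M\ge4$ with $2M\le n$. Put $d_m=v_{m+1}-v_m$.

For cell $m$, let $j=\min\{m,n-2M\}$ and pass a quadratic through the levels at $x_j,x_{j+M},x_{j+2M}$. Let $\bar d_m$ be its increment over cell $m$. Set $\bar d_n=0$ and

$$R=\max_{0\le m<n}|d_m-\bar d_m|,\qquad c_m=\Big(\min\{\bar d_{m-1}-d_m,\ d_m-\bar d_{m+1}\}-R\Big)_+ ,$$

omitting the first entry of the minimum when $m=0$.

The number $c_m$ estimates curvature. It resembles the minmod limiter of Harten and Osher (1987). The difference is that, apart from terms of order $1/M$, the levels outside cell $m$ affect it only through the single number $R$. They therefore push all cells in the same direction, which keeps the span small.

Next define

$$g_m=d_{m-1}-d_m-\tfrac\theta2(c_{m-1}+c_m)\quad(0<m<n),\qquad g_0=g_1,\qquad g_n=d_{n-1}-\tfrac\theta2c_{n-1}.$$

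By the definition of $R$, both $c_{m-1}$ and $c_m$ are at most $d_{m-1}-d_m$, and $c_{n-1}\le d_{n-1}$. Hence every $g_m$ is positive. Our scheme is

$$(I_{\theta,M}v)(x_m+th)=(1-t)v_m+t\,v_{m+1}+\theta c_m\frac{t(1-t)}2+N_m(t),\qquad 0\le t\le1, \tag{7}$$

where $N_m(0)=N_m(1)=0$ and

$$N_m(t)=\left[\frac2{g_m}\Big(\frac1t+M\Big)+\frac2{g_{m+1}}\Big(\frac1{1-t}+M\Big)\right]^{-1}.$$

The term $N_m$ removes the kinks at the nodes. All coefficients can be computed in $O(n)$ operations.

**Theorem 10.** *Formula (7) defines a scheme whose interpolants are $C^1$ and strictly increasing. For admissible $v,w$,*

$$\operatorname{sp}(I_{\theta,M}v-I_{\theta,M}w)\le\Big(1+\frac\theta8+\frac{11}M\Big)\operatorname{sp}(v-w). \tag{8}$$

*If $\varphi\in C^3(X)$ has $\varphi'>0$ and $\varphi''<0$, then as $h\to0$ with $M$ fixed, uniformly in $\theta$,*

$$\|\varphi-I_{\theta,M}\varphi\|\le(1-\theta)\frac{\|\varphi''\|h^2}8+O(h^3). \tag{9}$$

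**Proof.** *Shape.* The function $(\sum_k1/A_k)^{-1}$ is concave in positive $A_k$, and $N_m$ has this form with each $A_k$ affine in $t$. So $N_m$ is concave. It is smooth on $[0,1]$, with $N_m'(0)=g_m/2$ and $N_m'(1)=-g_{m+1}/2$.

Without the $N$ terms, the $t$-derivative of (7) would drop by $g_m$ at an interior node $x_m$. The $N$ terms cancel this drop exactly. The interpolant is thus $C^1$ and concave. Its $t$-derivative at $x_n$ is $g_n/2>0$, so it is strictly increasing. Formula (7) clearly interpolates and commutes with constants.

*Span.* Let $e=v-w$. All the following estimates are homogeneous in $e$, so we measure changes in units of $\operatorname{sp}(e)$. Write $[\,\cdot\,]$ for the value of a quantity at $v$ minus its value at $w$. Put $r_m=|e_{m+1}-e_m|\le1$.

A quadratic with increments $A$ and $B$ over $[0,1]$ and $[1,2]$ has derivative $(\frac32-u)A+(u-\frac12)B$ at $u$. On $[0,2]$ this is at most $2\max\{|A|,|B|\}$ in absolute value. Hence $|[\bar d_m]|\le2/M$. With $\rho=-[R]$, we get $|\rho|\le1+2/M$ and

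$$\min\{\rho,0\}-r_m-\frac2M\ \le\ [c_m]\ \le\ \max\{\rho,0\}+r_m+\frac2M .$$

The number $(1-t)e_m+te_{m+1}$ is at distance at least $r_m\min\{t,1-t\}$ from both $\max e$ and $\min e$. This margin absorbs the contribution $\theta r_mt(1-t)/2$. The change in the first three terms of (7) therefore lies between

$$\min e+\frac\theta8\Big(\min\{\rho,0\}-\frac2M\Big)\qquad\text{and}\qquad \max e+\frac\theta8\Big(\max\{\rho,0\}+\frac2M\Big).$$

Since $\rho$ is the same in every cell, the span of this change is at most $1+\frac\theta8(1+6/M)$.

For the last term, $|[c_m]|\le2+4/M\le3$, so $|[g_m]|\le5$. Differentiation gives

$$0\le\frac{\partial N_m}{\partial g_m}\le\frac{N_m}{g_m}\le\frac1{2M},$$

and likewise for $g_{m+1}$. Thus $|[N_m]|\le5/M$, which adds at most $10/M$ to the span. This proves (8).

*Accuracy.* Let $\kappa_m=|\varphi''(x_m)|$. Taylor's theorem gives $\bar d_m-d_m=O(h^3)$, so $R=O(h^3)$. Since $d_{n-1}$ is of exact order $h$, it follows for $0\le m<n$ that

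$$c_m=\kappa_mh^2+O(h^3),\qquad g_m=(1-\theta)\kappa_mh^2+O(h^3).$$

The error on cell $m$ is then $(1-\theta)\kappa_mh^2t(1-t)/2-N_m(t)+O(h^3)$. Because $0\le N_m\le g_m/(2M)\le g_m/8$, both of the first two terms lie between $0$ and $(1-\theta)\kappa_mh^2/8+O(h^3)$. Their difference obeys (9). ■

**4.3. The Best Attainable Accuracy.** The upper and lower bounds now meet.

**Theorem 11.** *Fix $X$ and a parabola $\varphi$. Let $E_n(\beta)$ be the infimum of $\|\varphi-I\varphi\|\big/(\kappa h^2/8)$ over all $\beta$-convergent schemes on the uniform mesh with $n$ cells. Then*

$$\lim_{n\to\infty}E_n(\beta)=\max\Big\{0,\ 9-\frac8\beta\Big\}.$$

*The limit is unchanged if interpolants must be $C^1$ and increasing. If $\beta<8/9$, there are such $\beta$-convergent schemes on all sufficiently fine uniform meshes, with error $O(h^3)$ on every $C^3$ function having positive first and negative second derivative. If $\beta>8/9$, no sequence of $\beta$-convergent schemes on uniform meshes has error $o(h^2)$ on any parabola.*

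**Proof.** Theorem 8 gives the lower bound and the last statement.

If $\beta\ge8/9$, take any $\theta\in[0,8\epsilon)$. Then $\theta<1$ and $\beta(1+\theta/8)<1$. By (8) and Lemma 9, $I_{\theta,M}$ is $\beta$-convergent for large $M$. By (9), $\limsup E_n(\beta)\le1-\theta$. Now let $\theta\uparrow8\epsilon$.

If $\beta<8/9$, fix $M\ge4$ with $\beta(9/8+11/M)<1$ and take $\theta=1-1/n$. The scheme is $\beta$-convergent, and the right side of (9) is $O(h^3)$. ■

## 5. Cycles in the Accumulation Problem

The programs built so far have no particular economic structure. We now turn to the model on which Judd and Solnick tested their method. A *growth model* has $F(x,y)=u(f(x)-y)$, where $u$ and $f$ are concave with positive derivatives, and $f>x_n$ on $X$ so that consumption is positive. It is a concave program if $u$ and $f$ are $C^\infty$ with negative second derivatives.

**5.1. Local Hermite Schemes.** A scheme is a *local Hermite scheme* if, on each cell, the interpolant depends only on the four data at the ends of that cell and has the given slopes there. Examples are Schumaker's spline and the rational spline of Cai and Judd (2012).

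The source of the cycle is shape preservation itself. Suppose the slope at the left end of a cell falls almost to the secant. Concavity then forces the interpolant to be almost linear, which *raises* the marginal value near the right end. An agent at the left node whose savings land there consumes less, so the next slope at the left node is high again.

**Theorem 12.** *For every mesh, every local Hermite scheme and every $\beta\in(0,1)$, there is a growth model, with $u,f\in C^\infty$ and $u'',f''<0$, in which the level, slope and policy at one node cycle with period two from suitable initial data.*

*Moreover, consider any sequence of meshes of $X$ with widths tending to zero and a common node $q>x_0$, each with a local Hermite scheme. A single growth model, with $u$ and $f$ strictly concave and $C^1$, has such cycles on infinitely many of them.*

**Proof.** Take a cell $[p,q]$ of width $h$ and a number $\sigma>1$. The level and slope at $q$ will stay at $(0,1)$. Those at $p$ will alternate between two pairs, $A$ and $B$, which give interpolants $V_A$ and $V_B$ on the cell.

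Let $v_A=-\sigma^2h$ and $s_A=\sigma^3$. For small $\eta>0$, the number $\pi_A=1+\eta$ is a supergradient of $V_A$ at some point $q-w_A$ with $0<w_A<h$. Put $\Gamma_A=V_A(q-w_A)+\pi_Aw_A$. The tangents at $q-w_A$ and at $q$ give

$$0\le\Gamma_A\le\eta w_A .$$

Now define

$$v_B=v_A+\sqrt\eta\,w_A,\qquad s_B=\frac{-v_B+\eta w_A}h,\qquad r=\frac{s_B}{\pi_A},\qquad \pi_B=\frac{s_A}r .$$

As $\eta\to0$, the numbers $-v_B/h$, $s_B$ and $r$ tend to $\sigma^2$, and $\pi_B\to\sigma$. So for small $\eta$,

$$1<\pi_A<\pi_B<-v_B/h<s_B<s_A .$$

Thus $B$ is admissible, and $\pi_B$ is a supergradient of $V_B$ at some point $q-w_B$ inside the cell. Put $\Gamma_B=V_B(q-w_B)+\pi_Bw_B\ge0$. The tangent at $p$ gives $V_B(q-w_B)\le\eta w_A-s_Bw_B$, that is,

$$\Gamma_B+(s_B-\pi_B)w_B\le\eta w_A .$$

Hence $\Gamma_B$ and $w_B$ are $O(\eta w_A)$, whatever the scheme.

Let $\mu_0=(\beta\Gamma_A-v_B)/(\beta\pi_A)$. Since $-v_B/h>\pi_A$ and $\beta\Gamma_A<\eta w_A$, we have $h<\beta\mu_0<rh$. Take $\mu$ slightly greater than $\mu_0$. For a constant $c^*$, prescribe

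$$f(q)=q+c^*,\quad f'(q)=1/\beta,\qquad f(p)=q+c^*-\mu,\quad f'(p)=r/\beta .$$

With $c_A=c^*-\mu+w_A$ and $c_B=c^*-\mu+w_B$, so that $c_B<c_A<c^*$, prescribe

$$\begin{aligned}
u(c_B)&=v_A-\beta V_B(q-w_B), & u'(c_B)&=\beta\pi_B,\\
u(c_A)&=v_B-\beta V_A(q-w_A), & u'(c_A)&=\beta\pi_A,\\
u(c^*)&=0, & u'(c^*)&=\beta .
\end{aligned}$$

Each secant lies strictly between the slopes prescribed at its ends:

- For $f$, this is the inequality $h<\beta\mu<rh$.
- On $[c_B,c_A]$, the rise of $u$ is $w_A(\beta\pi_A+\sqrt\eta+O(\eta))$ and the run is $w_A(1-O(\eta))$. The secant is $\beta\pi_A+\sqrt\eta+O(\eta)$, which lies in $(\beta\pi_A,\beta\pi_B)$ for small $\eta$.
- On $[c_A,c^*]$, the secant is $\beta\pi_A(\mu_0-w_A)/(\mu-w_A)$. Since $\mu_0>w_A$, it lies in $(\beta,\beta\pi_A)$ for $\mu$ close to $\mu_0$.

In one dimension these conditions imply the inequalities of Lemma 3. That lemma supplies $f$, and then $u$ on the range of consumption. Changing $c^*$ merely translates both, so we may take it large enough that $f>x_n$ on $X$.

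Start from any admissible data which equal $A$ at $p$ and $(0,1)$ at $q$. At $q$, the choice $y=q$ satisfies the first-order condition and returns $(0,1)$. At $p$, the optimal choice against $V_A$ is $q-w_A$, which returns $(v_B,r\pi_A)=(v_B,s_B)$. Against $V_B$ it is $q-w_B$, which returns $(v_A,r\pi_B)=(v_A,s_A)$. By locality and concavity, the data at other nodes do not affect these calculations. This proves the first claim.

For the second claim, carry out the construction on the cell to the left of $q$ in each mesh, with a common $c^*$ and with $\sigma\to1$. Then $r,\pi_A,\pi_B\to1$ and $\mu\to0$. The prescribed points, values and slopes for $f$ tend to those at $q$, and those for $u$ tend to those at $c^*$.

The secant inequalities are strict. We can therefore choose a subsequence along which the points increase to their limits and every secant between consecutive points lies strictly between the adjacent slopes. Join consecutive points by arcs from Lemma 3, and continue beyond the ends by increasing, strictly concave arcs with matching slopes. The resulting $u$ and $f$ are strictly concave, and they are $C^1$ because the slopes converge. Finally, take $c^*$ large. ■

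**5.2. An Example with Schumaker's Spline.** Let $\beta=.95$, and let $X=[1,2]$ be a single cell. Write $a=s_0-\delta_0$ and $b=\delta_0-s_1$. With the midpoint knot used by Judd and Solnick, the derivative of the spline is piecewise linear through $(1,s_0)$, $(1+b/(a+b),\delta_0)$ and $(2,s_1)$.

Take $f(1)=3$, $f'(1)=2/\beta$, $f(2)=5.1$ and $f'(2)=1/\beta$. Take $u$ through the entries of Table 1, whose secants are about $2.195$ and $1.895$.

Table 1: Utility function

| $c$ | $u(c)$ | $u'(c)$ |
|---|---|---|
| $1.01$ | $-4+.0175\beta$ | $2.5\beta$ |
| $13/12$ | $-67/17+\beta/8$ | $2\beta$ |
| $3.1$ | $0$ | $\beta$ |

The data at $x=2$ stay at $(0,1)$, and those at $x=1$ follow Table 2.

Table 2: The cycle at $x=1$

| $(v_0,s_0)$ | $V''$ right of the knot | Optimal $y$ | $V'(y)$ | Next $(v_0,s_0)$ |
|---|---|---|---|---|
| $(-4,\ 5)$ | $-12$ | $23/12$ | $2$ | $(-67/17,\ 4)$ |
| $(-67/17,\ 4)$ | $-150$ | $1.99$ | $2.5$ | $(-4,\ 5)$ |

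This cycle can be made attracting. Choose $u$ concave, $C^1$, and linear near each of the three consumption levels. From nearby data, one step restores the slopes exactly. After that, each step multiplies $v_1$ by $\beta$ and replaces $\delta_0$ by

$$\text{constant}-\beta\,\frac{(\pi-1)^2\,a}{2b(a+b)},$$

where $\pi$ is $2$ or $2.5$. The derivative with respect to $\delta_0$ is $\beta(\pi-1)^2/(2b^2)$, which is below $.13$ at both points.

The two points of the cycle therefore have disjoint compact neighborhoods, each mapped into the interior of the other. This property survives small rounding errors and $C^1$-small concave perturbations of $u$ and $f$, including smooth strictly concave ones.

## 6. Conclusions

With one state variable, shape-preserving interpolation does not by itself make value function iteration converge on a fixed mesh. A scheme which converges on all concave programs must discard the envelope slopes. On fine uniform meshes, the largest fraction of the error of linear interpolation which it can remove on a parabola tends to $\min\{1,\,8(1-\beta)/\beta\}$. Both restrictions follow from uniqueness of the fixed point alone, so damping the iteration, or solving the same equations by another method, does not remove them.

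Our counterexamples are built for the given scheme and meshes. They do not conflict with Judd and Solnick's error bounds, or with convergence for a fixed smooth problem on a sufficiently fine mesh. We have not determined whether third order is attainable at exactly $\beta=8/9$, or whether the two fixed points of Lemma 6 can always be replaced by a cycle.
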